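# PARAMETRICALLY GUIDED REGRESSION WITH A DATA-DRIVEN INDEX: SELECTION RATES AND A BERRY–ESSEEN BOUND

Claude

*Autonomous unpublished manuscript*

*Martins-Filho, Mishra and Ullah (2008) proved asymptotic normality for a class of guided local linear estimators with a fixed exponent $\alpha$, and left open the case of an estimated $\alpha$. We consider $D$ regressors, a smooth nonvanishing guide, a compact index set and a nonrandom bandwidth $h$. We select $\alpha$, alone or together with the parameter of the guide, by minimizing an estimate of the integrated squared bias under a smooth interior weight. Suppose that the population minimizer is nondegenerate, the regression has two bounded derivatives, the errors have $2+\kappa$ moments with $0<\kappa\le1$, and $h=O(n^{-1/(4+D)})$. Then the resulting estimator, centered at the bias of the best index, satisfies a Berry–Esseen bound of order $(nh^D)^{-\kappa/2}$, plus a tail probability for any parameter taken from a first stage. For $\kappa=1$ this order cannot be improved. For $D\le7$ and known smoothness $2\le s\le2+D/4$, the best index is estimated at the minimax rate $n^{-4(s-1)/(4s+D)}$, apart from first stage error. This includes $s=2$, where the bias being minimized has no uniformly consistent estimator.*

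**Keywords** Berry–Esseen bound; Bias reduction; Minimax rate; Parametric guide.

**JEL Classification** C14.

## 1. INTRODUCTION

A parametric model can help a nonparametric estimator even when the model is wrong. If it captures much of the curvature of the target, what remains can be smoothed with little bias. Hjort and Glad (1995) used this idea for densities, and Glad (1998) for regression. Martins-Filho, Mishra and Ullah (2008), henceforth MMU, placed the additive and multiplicative corrections in one class, indexed by an exponent $\alpha$ and by the parameter $\theta$ of the guide. Their Theorem 3 gives asymptotic normality for fixed $\alpha$ and a pseudo maximum likelihood estimator of $\theta$. The limiting variance is common to the class, so its members compete on bias alone.

MMU note that $\alpha$ and $\theta$ should ideally be chosen together, and they propose a plug-in rule for $\alpha$. They also warn that their theorem may fail once this rule is used. Fan, Wu and Feng (2009) extend the fixed exponent theorem to quasi-likelihood. They consider the same kind of rule and refer to Huang and Fan (1999) for convergence of its criterion. Rates for that criterion require more than two derivatives, since it contains the integrated square of $m''$.

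Two other lines of work are close to ours. For densities, Naito (2004) integrates the criterion by parts and estimates the best exponent at rate $n^{-4/9}$, through an expansion involving five derivatives of the density. For additive corrections, Lee et al. (2020) and Hong, Lee and Park (2023) choose the guide to minimize bias rather than to fit the data. We know of no lower bound for selecting the exponent, and of no rate of normal approximation after selection. The Edgeworth expansions of Calonico, Cattaneo and Farrell (2018) concern unguided estimators.

This article settles MMU's question and makes their theorem quantitative. Throughout, the guide is smooth and nonvanishing, the index ranges over a compact set, and the bandwidth is nonrandom.

1. MMU's limit holds for every data-dependent index, with the bias evaluated at that index, whenever $h\to0$ and $nh^D\to\infty$ (Theorem 1).
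2. Under a smooth interior weight, a nondegenerate best index can be estimated at rate $n^{-4/9}$ with one regressor and only two derivatives. For $D\le7$ we find the minimax rate for every smoothness $2\le s\le2+D/4$. A $\sqrt n$ rate is possible exactly when $s\ge2+D/4$ (Theorems 2 and 3).
3. Our main result holds in every dimension, for a nondegenerate best index and $h=O(n^{-1/(4+D)})$. With $2+\kappa$ moments, the jointly selected estimator is within $C(nh^D)^{-\kappa/2}$ of the normal law attached to the best index (Theorem 4). The order is exact for $\kappa=1$. A first stage estimator adds one explicit tail probability.

The reason is that the only part of the criterion that cannot be estimated does not depend on the index. After it is removed, an identity of Rellich (1940) leaves a quadratic form in *first* derivatives of the regression. Integration by parts was already Naito's device, and here it is used to lower the smoothness required.

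The pilot estimators use undersmoothing on separate subsamples (Newey and Robins, 2018; McClean et al., 2024) and twicing (Newey, Hsieh and Robins, 2004). The lower bound uses the random perturbations of Bickel and Ritov (1988), which Hall and Marron (1991) applied to bandwidth selection. Theorem 4 rests on a leave-out comparison in the spirit of Chen and Shao (2007).

Section 2 defines the estimators, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE CLASS OF ESTIMATORS

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, with $x_i\in I=[0,1]^D$ and
$$y_i=m(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad V(\varepsilon_i\mid x_i)=\sigma^2(x_i).$$
Given a guide $g(t;\theta)$ and an index $\tau=(\alpha,\theta)\in T$, put $g_\tau=g(\cdot;\theta)$ and $w_\tau=|g_\tau|^\alpha$. Fix $x$ with $x+h[-1,1]^D\subset I$, and write
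$$N=nh^D,\qquad u_i=\frac{x_i-x}{h},\qquad z(u)=(1,u')',\qquad r_\tau(t)=\frac{w_\tau(x)}{w_\tau(t)}.$$
The local linear weights are $W_i=N^{-1}e_1'\hat S^{-1}z(u_i)K(u_i)$, where $\hat S=N^{-1}\sum_iK(u_i)z(u_i)z(u_i)'$. We set them to zero if $\hat S$ is singular. MMU's estimator is
$$\hat m(x,\tau)=g_\tau(x)+\sum_iW_i\,r_\tau(x_i)\{y_i-g_\tau(x_i)\}. \tag{1}$$

With $\Delta$ the Laplacian, define
$$B_\tau[u]=w_\tau\,\Delta\!\left(\frac{u-g_\tau}{w_\tau}\right),\qquad J(\tau)=\int\omega\,B_\tau[m]^2, \tag{2}$$
where $\omega$ is a weight function. For $D=1$, $B_\tau[m](x)$ is MMU's bias coefficient $B_c(x;\alpha,\theta)$, and $J$ is a weighted version of their criterion (14).

We now construct the selector. Fix a smoothness $s\in[2,2+D/4]$, where $s=2$ corresponds to MMU's assumption. Put
$$k=\lceil s\rceil-1,\qquad \lambda=\big\lfloor(n/\ln^2n)^{1/D}\big\rfloor^{-1},\qquad \delta=\max\{\lambda,\;n^{-2/(4s+D)}\}.$$
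Let $\varphi_0$ be an even, smooth, compactly supported function with integral one and vanishing moments of orders $1,\dots,k$. Set $\varphi=2\varphi_0-\varphi_0*\varphi_0$ and $\varphi_\delta=\delta^{-D}\varphi(\cdot/\delta)$.

First, split the sample into its odd and even observations, and partition $I$ into cubes of side $\lambda$. For each half $j=1,2$, fit a polynomial of degree $k$ by least squares in each cube. Call the resulting function $\check m_j$, taking it to be zero on cubes with a singular design and outside $I$. Second, put $\hat\mu_j=\varphi_\delta*\check m_j$ and
$$\hat J(\tau)=\int\omega\,B_\tau[\hat\mu_1]\,B_\tau[\hat\mu_2].$$
Third, split the coordinates of $\tau$ as $(\eta,\zeta)$. Take $\hat\zeta$ from any first stage, aimed at some value $\zeta_0$, and let
$$\hat\eta\in\arg\min_\eta\hat J(\eta,\hat\zeta),\qquad \hat\tau=(\hat\eta,\hat\zeta),$$
with ties broken measurably. Either block may be empty, which gives three cases of interest:

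- $\eta=\alpha$ and $\zeta=\theta$ gives a version of MMU's plug-in rule.
- $\eta=(\alpha,\theta)$ gives joint selection, with no first stage.
- Empty $\eta$, with $\alpha$ held fixed, gives the estimator of MMU's Theorem 3.

The final estimator $\hat m(x,\hat\tau)$ uses the whole sample.

## 3. ASYMPTOTIC PROPERTIES

For $a>0$, let $\|u\|_{(a)}$ be the Hölder norm on $I$ that controls the derivatives up to order $\lceil a\rceil-1$, the highest being Hölder continuous with exponent $a-\lceil a\rceil+1$. Thus $\|u\|_{(2)}<\infty$ means that $u$ has a Lipschitz gradient. Let $\|u\|_{(0)}$ be the essential supremum of $|u|$. Fix $L\ge1$.

**Assumption A1.** The regressors have a density $f$ with $1/L\le f\le L$ on $I$.

**Assumption A2.** $K$ is a bounded, even probability density on $[-1,1]^D$ with $\int uu'K(u)\,du=\sigma_K^2I_D$.

**Assumption A3.** 1. $\|m\|_{(s)}\le L$; 2. $\sigma^2\ge1/L$; 3. $E(|\varepsilon_i|^q\mid x_i)\le L$, where $q=2+\kappa$ and $0<\kappa\le1$.

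**Assumption A4.** 1. $T$ is a compact box; 2. $g(t;\theta)$ is infinitely differentiable and nonzero on a neighborhood of the range of $(t,\theta)$; 3. $\omega\ge0$ is infinitely differentiable, not identically zero, and supported in the interior of $I$.

**Assumption A5.** There is a point $\eta^*$, at distance at least $1/L$ from the boundary of its box, such that $J(\eta,\zeta_0)-J(\eta^*,\zeta_0)\ge|\eta-\eta^*|^2/L$ for all $\eta$.

We write $\tau^*=(\eta^*,\zeta_0)$. For some $L$, A5 holds whenever the minimizer is unique and interior and has a positive definite Hessian. It is vacuous when $\eta$ is empty.

Compared with MMU, we require a smoother guide, a nonnegative kernel and a design density bounded below. We do not require that density to be Lipschitz. The constants $c$ and $C$ in upper bounds depend only on $L,D,s,\kappa,K,g,T,\omega$ and $\varphi_0$. These bounds are therefore uniform over the distributions satisfying the assumptions.

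### 3.1. An Arbitrary Index

**Theorem 1.** *Assume A1–A4. Let $x$ be an interior point at which $f$ and $\sigma^2$ are continuous and $m$ is twice differentiable. If $h\to0$ and $N\to\infty$, then for every sequence of statistics $\tilde\tau\in T$,*
$$\sqrt N\Big(\hat m(x,\tilde\tau)-m(x)-\tfrac12h^2\sigma_K^2B_{\tilde\tau}[m](x)+o_p(h^2)\Big)\xrightarrow{d}N\Big(0,\frac{\sigma^2(x)}{f(x)}\int K^2\Big).$$

The index need not converge, and MMU's conditions $nh^3/\ln n\to\infty$ and $h^2\ln n\to0$ are not needed. However, the centering is random and nothing ensures that it is small. The remaining results address both points.

### 3.2. The Selector $\hat\tau$

Define
$$\rho_n=n^{-4(s-1)/(4s+D)}+(\ln^2n/n)^{s/D}.$$
The first term dominates when $4s^2-3Ds+4D>0$. This holds for every $s$ if $D\le7$.

**Lemma 1.** *Assume A1, A3 and A4. There are an event $E_n$ determined by the regressors, with $P(E_n^c)\le Cn^{-2}$, and random variables $\hat c$ and $\Gamma\ge0$ not depending on $\tau$, such that:*

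*(a) $E(\Gamma^q\mid x_1,\dots,x_n)\le C\rho_n^q$ on $E_n$;*

*(b) $\hat J-J-\hat c$ and its derivatives in $\tau$ of orders one and two are bounded by $C\Gamma$ on $T$.*

The shift $\hat c$ need not be small, but it does not affect the minimizer.

**Theorem 2.** *Assume A1, A3 and A4.*

*(a) $E\{J(\hat\tau)-\min_\eta J(\eta,\hat\zeta)\}\le C\rho_n$.*

*(b) If A5 also holds, then $E|\hat\eta-\eta^*|^2\le C\rho_n^2+C\,E|\hat\zeta-\zeta_0|^2$.*

Part (a) needs no identification condition. Under joint selection, the integrated squared bias is thus asymptotically no larger than that of any index in $T$, including MMU's choice $(\alpha,\theta_0)$.

**Theorem 3.** *Assume A1 and A4, and let $D\le4s$. Let the errors be standard normal and independent of the regressors. Suppose that $\alpha$ is a coordinate of $\eta$ and that $\zeta$ is absent or fixed at $\zeta_0$. Let $m_0$ satisfy A3.1 and A5, and put $\mathcal M=\{m:\|m-m_0\|_{(s)}\le\epsilon\}$. For every sufficiently small $\epsilon>0$, A3 and A5 hold throughout $\mathcal M$ with a larger $L$, and there is $c>0$ such that:*

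*(a) with the infimum taken over all estimators,*
$$\liminf_{n}\ \inf_{\tilde\eta}\ \sup_{m\in\mathcal M}P_m\big(|\tilde\eta-\eta^*(m)|\ge c\,n^{-4(s-1)/(4s+D)}\big)\ge1/3;$$

*(b) if $s=2$, every estimator of $\min_\eta J(\eta,\zeta_0)$ has, for large $n$, an error of at least $c$ with probability at least $1/3$ at some $m\in\mathcal M$.*

For $D\le7$, Theorems 2(b) and 3(a) match in small neighborhoods of every such $m_0$. With one regressor, the minimax rate improves from $n^{-4/9}$ at $s=2$ to $n^{-1/2}$ at $s=9/4$.

### 3.3. The Estimator $\hat m(x,\hat\tau)$

With only two derivatives, the remainder in the bias expansion has no rate, so we center at the exact smoothing bias. Let $S=E\hat S$ and $K^*(u)=e_1'S^{-1}z(u)K(u)$. Put $F_\tau=r_\tau(m-g_\tau)$ and
$$\Lambda_\tau(t)=F_\tau(t)-F_\tau(x)-\nabla F_\tau(x)'(t-x).$$
Define the nonrandom quantities
$$\beta_n=\int K^*(u)\,(\Lambda_{\tau^*}f)(x+hu)\,du,\qquad v_n=\int K^*(u)^2\,(r_{\tau^*}^2\sigma^2f)(x+hu)\,du,$$
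and let
$$Z_n=\sqrt{N/v_n}\,\{\hat m(x,\hat\tau)-m(x)-\beta_n\},\qquad d_n=\sup_t|P(Z_n\le t)-\Phi(t)|.$$
Our main result is the following.

**Theorem 4.** *Assume A1–A5 and $h\le Ln^{-1/(4+D)}$.*

*(a) In every dimension $D$,*
$$d_n\le CN^{-\kappa/2}+P\big(|\hat\zeta-\zeta_0|>N^{-\kappa/2}\big).$$

*(b) If also $\|f\|_{(2)},\|\sigma^2\|_{(2)},\|m\|_{(4)}\le L$, then (a) holds with $\beta_n$ and $v_n$ replaced by $\frac12h^2\sigma_K^2B_{\tau^*}[m](x)$ and $\sigma^2(x)\int K^2/f(x)$.*

*(c) Let $x$ be an interior continuity point of $f$, and let $N\to\infty$. Suppose that $E(\varepsilon_i^4\mid x_i)\le L$, $E(\varepsilon_i^3\mid x_i)\ge1/L$ and $E|\hat\zeta-\zeta_0|^2\le L/n$. Then $\liminf_n\sqrt N\,d_n>0$.*

The last term in (a) is absent under joint selection. It is $O(N^{-\kappa/2})$ if $E|\hat\zeta-\zeta_0|^4=O(n^{-2})$, because Markov's inequality then bounds it by $Ch^{2D}\le CN^{-1/2}$.

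For example, take one regressor, two derivatives, three moments and $h\asymp n^{-1/5}$. The jointly selected estimator is then normal to within $O(n^{-2/5})$. Part (c), applied with $\eta$ empty, shows that for skewed errors this order cannot be improved even if $\tau^*$ is known.

## 4. AN EXAMPLE

Let $D=1$, $m(t)=e^t+te^{2t}$, $g(t;\theta)=e^{\theta t}$ and $T=[-5,5]^2$. By (2), $J(\alpha,\theta)=0$ if and only if
$$e^t+te^{2t}-e^{\theta t}=(a_0+a_1t)e^{\alpha\theta t}$$
for some $a_0,a_1$. This forces $\alpha\theta=2$ and then $\theta=1$, so $(2,1)$ is the only zero of $J$. At that point,
$$\partial_\alpha B_\tau[m]=-2e^{2t},\qquad \partial_\theta B_\tau[m]=-4e^{2t}-(t-2)e^t.$$
These functions are linearly independent. Hence the Hessian of $J$ is positive definite, and A5 holds for $\eta=(\alpha,\theta)$. Joint selection removes the leading bias entirely, and Theorem 4 applies.

A Gaussian pseudo likelihood first stage cannot achieve this. The derivative of $E\{m(x_i)-e^{\theta x_i}\}^2$ at $\theta=1$ is $-2E(x_i^2e^{3x_i})\neq0$, so $\theta_0\ne1$. Therefore $J(\alpha,\theta_0)>0$ for every $\alpha$.

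## 5. CONCLUSION

Under A1–A5, the index of a guided estimator can be learned from the same sample without changing the order of the normal approximation. Two derivatives of the regression suffice, although they do not suffice for uniformly consistent estimation of the criterion itself.

Several questions remain. The bandwidth is nonrandom here; Martins-Filho and Saraiva (2012) treat stochastic bandwidths without a guide. The selector takes $s$ as given, although $s=2$ is always admissible. The weight must vanish smoothly near the boundary, and Theorem 4 does not estimate its centering and scale. Finally, for $D\ge8$ the bounds of Theorems 2 and 3 do not match for every $s$.

## 6. APPENDIX

We may assume that $n$ and $N$ exceed any fixed constant, since otherwise the bounds are trivial. Let $\|\cdot\|_q$ denote the $L^q$ norm conditional on the regressors. We use two classical facts about independent centered variables $\xi_i$, with $2<q\le3$ (Petrov, 1995):

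- The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum\xi_i\|_q\le C(\sum\|\xi_i\|_q^2)^{1/2}$.
- If the total variance is one, the Berry–Esseen inequality gives $\sup_t|P(\sum\xi_i\le t)-\Phi(t)|\le C\sum E|\xi_i|^q$.

Let $\mathcal I=\{i:u_i\in[-1,1]^D\}$. For bounded $\chi$, the average $N^{-1}\sum_{i\in\mathcal I}\chi(x_i)$ has variance at most $C/N$. The eigenvalues of $S$ lie in $[c,C]$. Hence the event $E_n'$ on which $|\mathcal I|\le CN$ and $\hat S\ge cI_{D+1}$ has probability at least $1-C/N$.

On $E_n'$ we have $|W_i|\le C/N$, $\sum W_i=1$ and $\sum W_iu_i=0$. Thus (1) gives
$$\hat m(x,\tau)-m(x)=\sum_iW_ir_\tau(x_i)\varepsilon_i+\hat\beta(\tau),\qquad \hat\beta(\tau)=\sum_iW_i\Lambda_\tau(x_i). \tag{3}$$
For $i\in\mathcal I$, Taylor's theorem gives $|\Lambda_\tau(x_i)|+|\nabla_\tau\Lambda_\tau(x_i)|\le Ch^2$.

**Proof of Theorem 1.** Since $\hat S\to f(x)\,\mathrm{diag}(1,\sigma_K^2I_D)$ in probability,
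$$\max_{i\in\mathcal I}|NW_i-K(u_i)/f(x)|=o_p(1). \tag{4}$$
It follows that $\sum W_iu_iu_i'\to\sigma_K^2I_D$ and $N\sum W_i^2\sigma^2(x_i)\to\sigma^2(x)\int K^2/f(x)$ in probability. The Berry–Esseen inequality, applied conditionally, gives the stated normal limit for $\sqrt N\sum W_i\varepsilon_i$.

Next, $\Lambda_\tau(x_i)=\frac12h^2u_i'\nabla^2F_\tau(x)u_i+o(h^2)$ uniformly in $\tau$ and $i\in\mathcal I$, and $\Delta F_\tau(x)=B_\tau[m](x)$. Hence $\hat\beta(\tau)=\frac12h^2\sigma_K^2B_\tau[m](x)+o_p(h^2)$ uniformly in $\tau$.

Finally, expanding $r_\tau$ about $x$, where it equals one, gives
$$\sup_\tau\Big|\sum W_i\{r_\tau(x_i)-1\}\varepsilon_i\Big|\le Ch\Big|\sum W_iu_i\varepsilon_i\Big|+Ch^2\Big|\sum W_iu_iu_i'\varepsilon_i\Big|+Ch^3\sum|W_i\varepsilon_i|.$$
This is $O_p(hN^{-1/2}+h^3)$, and (3) completes the proof. ∎

**Proof of Lemma 1.** *Step 1: removing second derivatives.* Write $B_\tau[u]=\Delta u+a'\nabla u+bu+d$, where
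$$a=-2\nabla\ln w_\tau,\qquad b=w_\tau\Delta(1/w_\tau),\qquad d=-w_\tau\Delta(g_\tau/w_\tau).$$
Let $V=\omega a$, with Jacobian $\nabla V$. For $u,v$ with Lipschitz gradients, integration by parts gives Rellich's identity
$$\int(\Delta u\,V'\nabla v+\Delta v\,V'\nabla u)=\int\nabla u'\{(\operatorname{div}V)I_D-\nabla V-(\nabla V)'\}\nabla v.$$
Also $u\Delta v+v\Delta u=\Delta(uv)-2\nabla u'\nabla v$. Integrating the remaining terms by parts,
$$\int\omega B_\tau[u]B_\tau[v]=\int\omega\,\Delta u\,\Delta v+\int\{\nabla u'A\nabla v+A_0uv+A_1(u+v)+\omega d^2\}, \tag{5}$$
where
$$A=(\operatorname{div}V-2\omega b)I_D-\nabla V-(\nabla V)'+\omega aa',$$
$$A_0=\Delta(\omega b)-\operatorname{div}(bV)+\omega b^2,\qquad A_1=\Delta(\omega d)-\operatorname{div}(dV)+\omega bd.$$
These coefficients are smooth in $(t,\tau)$ and vanish outside the support of $\omega$.

Put $\hat c=\int\omega\{\Delta\hat\mu_1\Delta\hat\mu_2-(\Delta m)^2\}$. By (5), $\hat J-J-\hat c$ and its derivatives in $\tau$ are finite sums of terms $\mathcal E(\psi)$. Here $\psi$ is a coefficient or one of its $\tau$-derivatives, and $\mathcal E$ is one of the functionals
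$$\int\psi\,(\partial_1\hat\mu_1\,\partial_2\hat\mu_2-\partial_1m\,\partial_2m),\qquad \int\psi\,(\hat\mu_j-m). \tag{6}$$
The operators $\partial_1,\partial_2$ are either both first order partial derivatives or both the identity.

*Step 2: the pilots.* In each cube, express the polynomials in coordinates rescaled to the unit cube. Let $E_n$ be the event that, for each cube and each half sample, there are at most $Cn\lambda^D$ observations and the Gram matrix has smallest eigenvalue at least $cn\lambda^D$. By A1, Bernstein's inequality and a union bound, $P(E_n^c)\le Cn\exp(-c\ln^2n)\le Cn^{-2}$.

On $E_n$ we have $\check m_j=\sum l_iy_i$, the sum running over half $j$. Each $l_i$ is supported on the cube containing $x_i$ and satisfies $|l_i|\le C/(n\lambda^D)$. These weights reproduce polynomials of degree $k$, so $|\sum l_i\,m(x_i)-m|\le C\lambda^s$. Therefore
$$\hat\mu_j=m+e_j+\sum\pi_i\varepsilon_i,\qquad \pi_i=\varphi_\delta*l_i,$$
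where $e_j$ depends only on the regressors.

Fix a compact set $G$ in the interior of $I$ whose interior contains the support of $\omega$. On $G$, $e_j$ is the sum of $\varphi_\delta*m-m$ and the convolution of $\varphi_\delta$ with a function bounded by $C\lambda^s$. Since $\lambda\le\delta$, the derivatives of $e_j$ of order $l\le2$ are bounded there by $C\delta^{s-l}$.

Moreover, for $H$ supported in $G$,
$$\Big|\int He_j\Big|\le C\|H\|_{(s-2)}(\delta^{2s-2}+\lambda^s)\le C\|H\|_{(s-2)}\,\rho_n. \tag{7}$$
To see this, let $\varphi_{0,\delta}=\delta^{-D}\varphi_0(\cdot/\delta)$. By the definition of $\varphi$ and the evenness of $\varphi_0$,
$$\int H(m-\varphi_\delta*m)=\int(H-\varphi_{0,\delta}*H)(m-\varphi_{0,\delta}*m).$$
The two factors are at most $C\|H\|_{(s-2)}\delta^{s-2}$ and $C\delta^s$. The last inequality in (7) uses $2s-2\ge s$.

Each $\pi_i$ vanishes beyond distance $C\delta$ from $x_i$, and $\int|\pi_i|\le C/n$. Its derivatives of order $l\le1$ are bounded by $Cn^{-1}\delta^{-D-l}$.

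*Step 3: one test function.* Let $\psi$ be supported in $G$, with derivatives up to order $k$ bounded by one. Expand the first functional in (6) into terms of degree zero, one and two in the errors.

The terms of degree zero are $\int\psi\,\partial_1e_1\,\partial_2m$, its counterpart with $e_2$, and $\int\psi\,\partial_1e_1\,\partial_2e_2$. The first two are $O(\rho_n)$ by (7), after moving any derivative off $e_j$. The third is $O(\delta^{2s-2})=O(\rho_n)$.

For $i$ in the first half, the coefficient of $\varepsilon_i$ is $\pm\int\pi_i\,\partial_1\{\psi\,\partial_2(m+e_2)\}=O(1/n)$, and similarly for the second half. The terms of degree one therefore have norm $O(n^{-1/2})$. This is $O(\rho_n)$ because $s\le2+D/4$.

The terms of degree two are $\sum c_{ii'}\varepsilon_i\varepsilon_{i'}$, with $i$ and $i'$ in different halves and $|c_{ii'}|\le Cn^{-2}\delta^{-D-2}$. For each index, at most $Cn\delta^D$ coefficients are nonzero. Applying the moment inequality to one half at a time bounds the norm by
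$$C\Big(\sum c_{ii'}^2\Big)^{1/2}\le Cn^{-1}\delta^{-2-D/2}\le C\rho_n.$$

The second functional in (6) has only terms of degree zero and one, and the same bounds apply. Thus $\|\mathcal E(\psi)\|_q\le C\rho_n$ on $E_n$.

*Step 4: uniformity.* Take a smooth $\chi$ supported in $G$ and equal to one on the support of $\omega$. Let $\chi_\nu(t)=\chi(t)\exp(2\pi\mathrm i\,\nu't)$ for $\nu\in\mathbb Z^D$. Every $\psi$ of Step 1 has a Fourier expansion $\psi=\sum_\nu\psi_\nu\chi_\nu$ with $|\psi_\nu|\le C(1+|\nu|)^{-D-k-1}$, uniformly in $\tau$. Hence (b) holds with
$$\Gamma=\sum_{\mathcal E}\sum_\nu(1+|\nu|)^{-D-k-1}|\mathcal E(\chi_\nu)|. \tag{8}$$
Step 3 gives $\|\mathcal E(\chi_\nu)\|_q\le C(1+|\nu|)^k\rho_n$, and summing proves (a). ∎

**Proof of Theorem 2.** Lemma 1 gives $J(\hat\tau)-\min_\eta J(\eta,\hat\zeta)\le C\Gamma$. Since $J$ is bounded and $P(E_n^c)\le Cn^{-2}$, part (a) follows.

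For (b), put $Q=J(\cdot,\zeta_0)$. By A5, its Hessian at $\eta^*$ is at least $2/L$ times the identity. Its third derivatives are bounded, so the Hessian is at least $1/L$ times the identity on a ball $U$ of fixed radius about $\eta^*$.

Call a function *admissible* if, up to an additive constant, it is within $\epsilon_0$ of $Q$ together with its first two derivatives. For small $\epsilon_0$, A5 places every minimizer of an admissible function in the interior of $U$. There its Hessian is at least $1/(2L)$ times the identity, so the minimizer is unique. Strong convexity shows that the minimizers of two admissible functions satisfy
$$|\eta_1-\eta_2|\le2L\sup|\nabla Q_1-\nabla Q_2|. \tag{9}$$

By Lemma 1, $\hat J(\cdot,\hat\zeta)$ is admissible when $\Gamma+|\hat\zeta-\zeta_0|\le c$. Comparing it with $Q$ gives
$$|\hat\eta-\eta^*|\le C(\Gamma+|\hat\zeta-\zeta_0|). \tag{10}$$
When $\Gamma+|\hat\zeta-\zeta_0|>c$, (10) holds because $T$ is bounded. Taking second moments proves (b). ∎

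**Proof of Theorem 3.** Write $J_m$ for the criterion at $m$, and let $\tau_0=(\eta^*(m_0),\zeta_0)$. By (5), $J_m(\cdot,\zeta_0)$ is admissible relative to $J_{m_0}(\cdot,\zeta_0)$ for $m\in\mathcal M$ and small $\epsilon$. The argument preceding (9) then gives A5 on $\mathcal M$ with a larger $L$. Below, a dot denotes $\partial/\partial\alpha$ at $\tau_0$.

*Step 1: $\dot A$ does not vanish.* Put $\ell=\ln|g_{\tau_0}|$, $p=\nabla\ell$ and $Y=\omega|p|^2$. Then $a=-2\alpha p$ and $b=\alpha^2|p|^2-\alpha\Delta\ell$. Substitution gives $p'Ap=2\alpha\,p'\nabla Y+2\alpha^2|p|^2Y$, and hence
$$p'\dot Ap=2e^{-2\alpha\ell}\,p'\nabla(Ye^{2\alpha\ell}).$$
Suppose that this vanishes identically. Then $Ye^{2\alpha\ell}$ is constant along the gradient flow of $\ell$. A trajectory starting where $Y>0$ stays in a compact interior level set on which $|p|$ is bounded below. Along it $\ell$ would increase without bound, which is impossible.

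So $Y\equiv0$, and $p=0$ wherever $\omega>0$. But then $J_{m_0}$ is constant in $\alpha$ through $\tau_0$, contrary to A5. We conclude that $p'\dot Ap\ne0$ at some $t_0$ with $\omega(t_0)>0$.

Take $\psi(u)=\chi(u)\cos\{R\,p(t_0)'u\}$, where $\chi\not\equiv0$ is smooth and compactly supported in the open unit cube. For large $R$, $\int\nabla\psi'\dot A(t_0)\nabla\psi\ne0$.

*Step 2: perturbations.* In this proof let $\delta=n^{-2/(4s+D)}$. Pack a small fixed cube about $t_0$ with disjoint cubes $t_j+\delta[0,1]^D$, their number being of order $\delta^{-D}$. With independent random signs $\xi_j$, put
$$\psi_j=\gamma\delta^s\psi\big((\cdot-t_j)/\delta\big),\qquad u_\xi=\sum_j\xi_j\psi_j,\qquad m_\xi=m_0+u_\xi.$$
For a small fixed $\gamma$, every $m_\xi$ lies in $\mathcal M$. Since $\dot J_{m_0}=0$, (5) gives
$$\dot J_{m_\xi}=\int\nabla u_\xi'\dot A\nabla u_\xi+\int\dot A_0u_\xi^2+2\int u_\xi\{\dot A_0m_0+\dot A_1-\operatorname{div}(\dot A\nabla m_0)\}.$$

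By continuity of $\dot A$, the first term has absolute value at least $c\gamma^2\delta^{2s-2}$. The second is $O(\delta^{2s})$. The expression in braces is bounded, so the third has mean zero and standard deviation $O(\delta^{s+D/2})$. This is $o(\delta^{2s-2})$ because $s<2+D/2$.

The $\eta$-gradient of $J_{m_\xi}$ vanishes at $\eta^*(m_\xi)$, and its Hessian is bounded. Hence, with probability tending to one over $\xi$,
$$|\eta^*(m_\xi)-\eta^*(m_0)|\ge c_1\delta^{2s-2}. \tag{11}$$

If $s=2$, then (5) also gives, uniformly in $\tau$,
$$J_{m_\xi}-J_{m_0}=\int\omega(\Delta u_\xi)^2+2\int\omega\,\Delta m_0\,\Delta u_\xi+O(\delta).$$
The first term is at least $c\gamma^2$. The second has mean zero and variance $O(\delta^D)$. So the two minimum values differ by a fixed amount with probability tending to one.

*Step 3: testing.* Let $P_0$ be the law of the sample under $m_0$, and let $\bar P$ be the average of its laws under the $m_\xi$. Put
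$$c_j=\int(\cosh\psi_j^2-1)f\le C\gamma^4\delta^{4s+D},\qquad s_j=\int(\sinh\psi_j^2)f\le C\gamma^2\delta^{2s+D}.$$
With $\tilde\xi$ an independent copy of $\xi$, the Gaussian likelihood ratio formula yields
$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=E\Big\{1+\sum_j(c_j+\xi_j\tilde\xi_js_j)\Big\}^n\le\exp\Big(n\sum_jc_j+\frac{n^2}2\sum_js_j^2\Big).$$
The exponent is at most $C\gamma^4(n\delta^{4s}+n^2\delta^{4s+D})$, which is at most $C\gamma^4$ because $D\le4s$. For small $\gamma$, the total variation distance between $\bar P$ and $P_0$ is therefore at most $1/4$.

Consider the event $|\tilde\eta-\eta^*(m_0)|<c_1\delta^{2s-2}/2$. Either it fails with $P_0$-probability at least $1/3$, or it has $\bar P$-probability at least $5/12$. In the second case, for large $n$, it has probability at least $1/3$ under some $m_\xi$ satisfying (11). This proves (a). The same argument, applied to the minimum values, proves (b). ∎

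**Proof of Theorem 4.** Put $a_n=N^{-\kappa/2}$, $h_0=n^{-1/(4+D)}$ and $E_n''=E_n\cap E_n'$. Then $P(E_n'')\ge1-C/N$. The bandwidth condition gives $\sqrt Nh^2\le C$ and $N\le Ch_0^{-4}$. Since $s\ge2$, we also have $\rho_n=o(h_0^2)$. Moreover,
$$\rho_nh^{D/2}\le Ch_0^{8/3}\le CN^{-2/3}\le Ca_n^{(q+1)/q}. \tag{12}$$
For $D\ge2$, the first inequality follows from $\rho_n\le Ch_0^2$. For $D=1$, it follows from $4/9+1/10>8/15$. The last inequality holds because $\kappa(3+\kappa)/(4+2\kappa)\le2/3$ for $\kappa\le1$.

*Step 1: removing the local errors from the selector.* Let $\hat J^\circ$ and $\mathcal E^\circ$ be computed after replacing $\varepsilon_i$ by zero for $i\in\mathcal I$. Let $\eta^\circ$ minimize $\hat J^\circ(\cdot,\zeta_0)$, and put $\tau^\circ=(\eta^\circ,\zeta_0)$. Define $\Gamma^\circ$ by (8) with $\mathcal E-\mathcal E^\circ$ in place of $\mathcal E$.

In the expansion of Step 3 of the proof of Lemma 1, $\mathcal E-\mathcal E^\circ$ retains only the terms containing some $\varepsilon_i$ with $i\in\mathcal I$. Both bounds on sums of squared coefficients therefore gain a factor $C|\mathcal I|/n\le Ch^D$. Thus $\|\Gamma^\circ\|_q\le C\rho_nh^{D/2}$ on $E_n''$. By Markov's inequality and (12),
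$$P(\Gamma^\circ>a_n,\;E_n'')\le Ca_n,\qquad P(\Gamma>c,\;E_n'')\le C\rho_n^q\le Ca_n.$$

Suppose that $\Gamma\le c$ for a small $c$, that $\Gamma^\circ\le a_n$, and that $|\hat\zeta-\zeta_0|\le a_n$. Then $\hat J(\cdot,\hat\zeta)$ and $\hat J^\circ(\cdot,\zeta_0)$ are both admissible, and their gradients differ by at most $Ca_n$. By (9),
$$|\hat\tau-\tau^\circ|\le Ca_n. \tag{13}$$
As in (10), we also always have $|\tau^\circ-\tau^*|\le C(\Gamma+\Gamma^\circ)$.

*Step 2: sensitivity to the index.* Since $r_\tau(x)=1$, we have $\nabla_\tau r_\tau(x_i)=h\,C_\tau u_i+O(h^2)$ for a bounded nonrandom matrix $C_\tau$. By (3), on $E_n''$,
$$\sqrt N\sup_\tau|\nabla_\tau\hat m(x,\tau)|\le CM,\qquad M=1+h\sqrt N\Big|\sum W_iu_i\varepsilon_i\Big|+\frac1N\sum_{i\in\mathcal I}|\varepsilon_i|.$$
Here $E(M^2;E_n'')\le C$. For a large constant $C_1$, Chebyshev's inequality gives $P(M>C_1,\,E_n'')\le C(h^2+N^{-1})\le Ca_n$.

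Since $\int K^*(u)f(x+hu)\,du=1$, the Cauchy–Schwarz inequality gives $v_n\ge c$. Let $Z_n^\circ$ be $Z_n$ with $\tau^\circ$ in place of $\hat\tau$. By (13), $|Z_n-Z_n^\circ|\le Ca_n$ outside an event of probability at most
$$Ca_n+P(|\hat\zeta-\zeta_0|>a_n).$$
It now suffices to show that the distribution function of $Z_n^\circ$ is within $Ca_n$ of $\Phi$.

*Step 3: conditioning.* Put $\hat v(\tau)=N\sum W_i^2r_\tau(x_i)^2\sigma^2(x_i)$. On $E_n''$ this lies in $[c,C]$, because $\sum W_i^2\ge1/|\mathcal I|$. The functions $\hat v$ and $h^{-2}\hat\beta$ are Lipschitz in $\tau$ there, with constant $C$.

At $\tau^*$, both are Lipschitz functions of finitely many averages $N^{-1}\sum_{\mathcal I}\chi(x_i)$ with bounded $\chi$. Replacing these averages by their means gives $v_n$ and $h^{-2}\beta_n$. Hence
$$E\big[h^{-4}\{\hat\beta(\tau^*)-\beta_n\}^2+\{\hat v(\tau^*)-v_n\}^2;\;E_n''\big]\le C/N. \tag{14}$$

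Condition on the regressors and on the errors outside $\mathcal I$. This fixes $\tau^\circ$, while the errors in $\mathcal I$ remain independent and centered. On $E_n''$, the Lyapunov ratio of the sum in (3) is at most $CN^{1-q/2}=Ca_n$.

The conditional law of $Z_n^\circ$ is therefore within $Ca_n$ of the normal law with mean $\sqrt{N/v_n}\{\hat\beta(\tau^\circ)-\beta_n\}$ and variance $\hat v(\tau^\circ)/v_n$. The distance of that law from $\Phi$ is at most
$$C\big(|\tau^\circ-\tau^*|+h^{-2}|\hat\beta(\tau^*)-\beta_n|+|\hat v(\tau^*)-v_n|\big).$$
By Step 1 and (14), its expectation over $E_n''$ is at most $C(\rho_n+N^{-1/2})\le Ca_n$. This proves (a).

*Step 4: proof of (b).* Since $K$ is even,
$$e_1'S^{-1}=\big(1/f(x),\;-h\nabla f(x)'/f(x)^2\big)+O(h^2).$$
So $K^*(u)=K(u)\{1/f(x+hu)+O(h^2)\}$. Odd terms vanish on Taylor expansion, which gives
$$\beta_n=\tfrac12h^2\sigma_K^2B_{\tau^*}[m](x)+O(h^4),\qquad v_n=\frac{\sigma^2(x)}{f(x)}\int K^2+O(h^2).$$
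The replacement therefore costs at most $C(\sqrt Nh^4+h^2)\le CN^{-1/2}$.

*Step 5: proof of (c).* Let $Z$ be standard normal. Choose a smooth $\phi$ whose derivative has compact support and satisfies
$$E\phi'(Z)=E\phi''(Z)=0,\qquad E\phi'''(Z)=1.$$
This is possible because these expectations integrate $\phi'$ against three linearly independent Hermite functions.

Let $Z_n^*$ be $Z_n$ with $\tau^*$ in place of $\hat\tau$. Step 2 and Theorem 2(b) give $E(|Z_n-Z_n^*|;E_n'')\le C\rho_n=o(N^{-1/2})$.

Given the regressors, write $Z_n^*=\mu+\varsigma\sum\xi_i$, where the $\xi_i$ are independent and centered with total variance one. On $E_n''$ we have $\sum E|\xi_i|^3\le CN^{-1/2}$ and $\sum E\xi_i^4\le C/N$. Put $\Upsilon=\sum E\xi_i^3$.

Replace the $\xi_i$ one at a time by normal variables with the same variances, expanding $\phi$ to fourth order. The third order terms involve expectations of $\phi'''$. The same replacement shows that each is within $O(N^{-1/2})$ of $E\phi'''(\mu+\varsigma Z)$. Conditionally on the regressors, then,
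$$E\phi(Z_n^*)=E\phi(\mu+\varsigma Z)+\frac{\varsigma^3\Upsilon}{6}E\phi'''(\mu+\varsigma Z)+O(N^{-1}).$$

The derivatives of $E\phi(\mu+\varsigma Z)$ at $(\mu,\varsigma)=(0,1)$ are $E\phi'(Z)$ and $EZ\phi'(Z)=E\phi''(Z)$, and both are zero. By (14), $E\{\mu^2+(\varsigma-1)^2;E_n''\}\le C/N$. Therefore
$$E\phi(Z_n)-E\phi(Z)=\tfrac16E(\Upsilon;E_n'')+o(N^{-1/2}).$$

The variable $\sqrt N\,\Upsilon$ is bounded on $E_n''$. By (4) and the skewness condition, it is at least $cN^{-1}\sum K(u_i)^3-o_p(1)$, which exceeds a positive constant with probability tending to one. Since $|E\phi(Z_n)-E\phi(Z)|\le d_n\int|\phi'|$, part (c) follows. ∎

## REFERENCES

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50:381–393.

Calonico, S., Cattaneo, M. D., Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* 113:767–779.

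Chen, L. H. Y., Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13:581–599.

Fan, J., Wu, Y., Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Annals of Statistics* 37:4153–4183.

Glad, I. (1998). Parametrically guided non-parametric regression. *Scandinavian Journal of Statistics* 25:649–668.

Hall, P., Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probability Theory and Related Fields* 90:149–173.

Hjort, N., Glad, I. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics* 23:882–904.

Hong, H., Lee, Y. K., Park, B. U. (2023). Additive regression with parametric help. *Bernoulli* 29:3059–3092.

Huang, L.-S., Fan, J. (1999). Nonparametric estimation of quadratic regression functionals. *Bernoulli* 5:927–949.

Lee, Y. K., Mammen, E., Nielsen, J. P., Park, B. U. (2020). Nonparametric regression with parametric help. *Electronic Journal of Statistics* 14:3845–3868.

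Martins-Filho, C., Mishra, S., Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. *Econometric Reviews* 27:542–573.

Martins-Filho, C., Saraiva, P. (2012). On asymptotic normality of the local polynomial regression estimator with stochastic bandwidths. *Communications in Statistics – Theory and Methods* 41:1052–1068.

McClean, A., Balakrishnan, S., Kennedy, E. H., Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Naito, K. (2004). Semiparametric density estimation by local $L_2$-fitting. *Annals of Statistics* 32:1162–1191.

Newey, W. K., Hsieh, F., Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72:947–962.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

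Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford: Clarendon Press.

Rellich, F. (1940). Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Mathematische Zeitschrift* 46:635–636.
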